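# Private Learning on Networks Beyond Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents wish to minimize the sum of their objective functions without disclosing the summands. In the function sharing algorithm of Gade and Vaidya, neighbors exchange random functions once and then run distributed gradient descent on the obfuscated objectives. Its privacy was proved for polynomials of bounded degree. We construct noise functions with which the algorithm hides all convex objectives with Lipschitz gradients, in every dimension, and still converges to an exact optimum in every execution. The guarantee is statistical and covers the entire infinite transcript. An accelerated variant has the same privacy and error $\tilde O(1/T^2)$ after $T$ rounds, with only polylogarithmic dependence on the noise level. The gradients of our noise functions are Hölder continuous with any chosen exponent below $1/2$. We show that, for our gradient descent schedule, no exponent above $1/2$ can work.

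## I. Introduction

In distributed learning, agent $i$ holds a loss function $f_i$ derived from its data, and the agents minimize $f=\sum_i f_i$ by repeatedly averaging their estimates with their neighbors. These estimates expose gradients, and hence information about the data.

Gade and Vaidya [1] proposed *function sharing* (FS) as a remedy. In one initial round, the agents add random functions that sum to zero to their objectives. They then run an ordinary distributed method. In [1], FS is shown to converge in every execution for all convex objectives with Lipschitz gradients. The privacy theorem is much narrower. It concerns polynomials of bounded degree, and it asserts that other objectives are compatible with the adversary's observations, without bounding their likelihood.

We extend privacy to the whole class for which correctness was proved. Differentiable noise cannot hide this class on the entire feasible set when the dimension is at least two. However, the adversary only sees gradients at the points the algorithm visits, and we prove that these points essentially form a curve. Our contributions are as follows.

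- We construct Gaussian noise functions for which FS is correct in every execution and statistically private for all objectives allowed in [1]. At noise level $\sigma$, the relative entropy between complete transcripts is $O(\sigma^{-2})$. The connectivity conditions are those of [1].
- We give an accelerated method whose trajectory has bounded length. It has the same privacy and error $O(\log^2T\,\log^2(\sigma T)/T^2)$.
- We prove that the Hölder exponent $1/2$ of the noise gradients is a threshold. We also prove that our privacy theorem becomes false if the adversary is given the obfuscated functions, as it is in earlier analyses.

**Related Work:** The closest result is by Gupta, Gade, Chopra and Vaidya [2]. They bound the relative entropy of FS for objectives that differ in their affine terms, or in the coefficients of one degree of a univariate polynomial. Our Theorem 2 has the same form and allows arbitrary differences with Lipschitz gradients. Functional perturbation [4], [5], including its zero-sum version [6], releases a whole noisy function and protects differences in a Hilbert space determined by the noise. By Theorem 4(b), releasing a function with additive $C^1$ noise cannot protect our class.

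Other methods perturb the iterates. The guarantee of [7] uses additional non-cancelling noise and is composed over a finite number of iterations. The infinite-horizon guarantee of [8] is for affine differences. Subspace perturbation [9] is analyzed through mutual information.

One can also abandon local averaging. If all agents hold exactly the same iterate and compute an exact network-wide secure sum [10] with fresh pads at each step, they can emulate a centralized method and reveal only aggregate gradients. We do not improve on that protocol where it is available. Its privacy does not extend to the setting of [1], in which the agents evaluate gradients at different points $v^j$. Even an ideal secure sum then reveals $\sum_j\nabla f_j(v^j)$. This equals $2v^1$ for the objectives $(x^2,0)$ and $2v^2$ for $(0,x^2)$.

We borrow several tools. Noise at dyadic scales is familiar from continual observation [11], and our accounting of adaptive observations is the divergence decomposition used for bandits [12]. Lemma 2 is a perturbed form of the mean-width argument for self-contracted curves [13], [14]. The accelerated method combines Tseng's iteration [15], decreasing regularization [16] and repeated averaging [17]. The lower bounds use correlation tests, as in tracing attacks [18].

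## II. Notation and Problem Formulation

There are $n$ synchronous agents on a connected undirected graph $\mathcal G$, and $\mathcal N_j$ denotes the neighbors of $j$. We write $f=\sum_i f_i$, $F=f/n$ and $f^*=\min_{\mathcal X}f$. Projection onto the feasible set $\mathcal X\subset\mathbb R^D$ is $\mathcal P_{\mathcal X}$. For $0<\gamma\le1$, let

$$\|h\|_\gamma=\sup_{x\in\mathcal X}\|\nabla h(x)\|+\sup_{x\ne y\in\mathcal X}\frac{\|\nabla h(x)-\nabla h(y)\|}{\|x-y\|^\gamma}.$$

**Problem 1.** Design a distributed algorithm under which the estimates of all agents converge to one common minimizer of $f$ on $\mathcal X$.

**Assumption 1 (Objective and Feasible Set).** The set $\mathcal X$ is compact and convex, and $f$ is convex. The individual $f_i$ need not be convex.

Passing to the affine hull and rescaling, we assume that $\mathcal X$ has nonempty interior, contains $0$, and has diameter at most $1$. In particular, $\|h\|_\gamma\le\|h\|_1$.

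**Assumption 2 (Gradients).** For some $N\ge1$, we have $\|f_i\|_1\le N$ for all $i$.

**Assumption 3 (Mixing).** Round $k$ uses a doubly stochastic matrix $B_k$, whose nonzero off-diagonal entries correspond to links. There are $\theta\ge1$ and $0<\beta<1$ such that all entries of $B_k\cdots B_s$ are within $\theta\beta^{k-s+1}$ of $1/n$, for all $k\ge s$.

The weights used in [1] satisfy Assumption 3 [1, Lemma 4]. The weights and initial estimates are fixed and public. As in [1], arithmetic is exact and an agent can send a function.

Fix $0<\gamma<\nu<1/2$. The letter $C$ denotes constants that depend only on $n,N,\theta,\beta,\gamma,\nu$ and $D$, and that grow **at most polynomially in $D$**. The remaining dependence on dimension enters through

$$\Lambda_D=\big(5\sqrt{D+1}\big)^{D+1},\qquad \Lambda(T)=\min\{\Lambda_D,\log_2(2T)\}\quad(1\le T\le\infty).$$

## III. Distributed Algorithms

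### A. Function Sharing with Multiscale Noise

The noise is built from localized functions, which we call *atoms*.

**Lemma 1.** There are finite families $\Psi_0,\Psi_1,\dots$ of smooth functions with the following properties.

(a) We have $\log|\Psi_\ell|\le C(\ell+1)$. On $\mathcal X$, each $\psi\in\Psi_\ell$ satisfies $|\psi|+\|\nabla\psi\|\le C$ and $\|\nabla^2\psi\|\le C2^\ell$.

(b) A ball of radius $\rho_\ell=2^{-\ell}/(6D+6)$ meets the supports of at most $(D+1)^3$ members of $\Psi_\ell$.

(c) There are linear functionals $a_\psi$ such that, whenever $\|h\|_1<\infty$,

$$\nabla h=\sum_\ell\sum_{\psi\in\Psi_\ell}a_\psi(h)\nabla\psi\ \text{ on }\mathcal X,\qquad |a_\psi(h)|\le C2^{-\ell}\|h\|_1\ \ (\psi\in\Psi_\ell).$$

The construction is in Appendix A. Given a noise level $\sigma\ge1$, a *noise function* is

$$s=\sigma\sum_{\ell\ge0}2^{-\nu\ell}\sum_{\psi\in\Psi_\ell}\xi_\psi\psi,\tag{1}$$

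with independent standard Gaussians $\xi_\psi$.

Let $X_\ell=\max_{\psi\in\Psi_\ell}|\xi_\psi|$. The gradient of the inner sum is bounded by $CX_\ell$ and is $C2^\ell X_\ell$-Lipschitz. Therefore

$$\|s\|_\gamma\le C\sigma\sum_\ell2^{-(\nu-\gamma)\ell}X_\ell.$$

Since $\mathbb EX_\ell^2\le C(\ell+1)$, the last series has second moment at most $C$. We remove from the sample space the null set on which it diverges.

> **Algorithm 1: Sharing phase [1], at agent $j$**
> 1. Send an independent noise function $s^{j,i}$ privately to each $i\in\mathcal N_j$.
> 2. Set $p_j=\sum_{i\in\mathcal N_j}(s^{i,j}-s^{j,i})$ and $\hat f_j=f_j+p_j$.

Thus $\sum_j\hat f_j=f$. Put $Z=N+\max_j\|p_j\|_\gamma/\sigma$. The law of $Z$ depends neither on $\sigma$ nor on the objectives, and

$$\|\hat f_j\|_\gamma\le\sigma Z,\qquad Z\ge1,\qquad \mathbb EZ^2\le C.\tag{2}$$

No randomness and no private link is used after this round.

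### B. FS Algorithm

As in [1], the sharing phase is followed by distributed gradient descent [3].

> **Algorithm 2: FS, at agent $j$**
>
> Run Algorithm 1 and start from $x_1^j\in\mathcal X$. For $k=1,2,\dots$, with $\alpha_k=1/(\sigma k)$:
> 1. $v_k^j=\sum_iB_k[j,i]\,x_k^i$.
> 2. $x_{k+1}^j=\mathcal P_{\mathcal X}\big[v_k^j-\alpha_k\nabla\hat f_j(v_k^j)\big]$.

The agents need not know $n$, $N$ or the mixing rate.

### C. Accelerated FS Algorithm

For stage $m\ge1$, set $q_m=2^{-m}$ and $\mu_m=Nq_m^2/(1-q_m)$. Let $\tau_m$ be the least positive integer for which $\epsilon_m:=n\theta\beta^{\tau_m}$ satisfies $\epsilon_m^\gamma\le2^{-12m}/\sigma$. Then $\tau_m\le C(m+\log\sigma)$.

To *average* a variable means to apply the next $\tau_m$ matrices $B_k$ to its local copies. This preserves their mean. If the copies have norm at most $A$, each ends within $\epsilon_mA$ of the mean.

> **Algorithm 3: AFS, at agent $j$**
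>
> Run Algorithm 1 and start from $x^j\in\mathcal X$. In stage $m=1,2,\dots$, put $q=q_m$, $\mu=\mu_m$ and $c^j=z^j=x^j$. Then repeat $10m2^m$ times:
> 1. Average $(c^j,x^j,z^j)$.
> 2. Set $y^j=(1-q)x^j+qz^j$ and $G^j=\nabla\hat f_j(y^j)$.
> 3. Average $G^j$.
> 4. $z^j\leftarrow\mathcal P_{\mathcal X}\big[(1-q)z^j+qc^j-(q/\mu)G^j\big]$.
> 5. $x^j\leftarrow(1-q)x^j+qz^j$.

## IV. Main Results

**Theorem 1.** Under Assumptions 1–3, FS and AFS solve Problem 1 in every execution, for every $\sigma\ge1$.

**Privacy Claims:** The adversary corrupts a set $\mathcal A$ of agents, which follow the algorithm. Its *view* consists of their objectives, the noise functions they send and receive, and **all messages on all links** after the sharing phase. Let $P^T_{\mathbf f}$ be the law of the view through round $T\le\infty$ when the objectives are $\mathbf f=(f_1,\dots,f_n)$.

**Definition 1.** Instances $\mathbf f,\mathbf g$ are *$\mathcal A$-equivalent* if $f_i=g_i$ for $i\in\mathcal A$, and $\sum_{i\in S}f_i=\sum_{i\in S}g_i$ for each connected component $S$ of $\mathcal G-\mathcal A$.

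If $\mathcal G-\mathcal A$ has no edges, equivalent instances coincide. Otherwise, let $\lambda$ be the smallest positive eigenvalue of its Laplacian.

**Theorem 2.** Let Assumptions 1–3 hold for $\mathbf f$. Let $\mathbf g$ be any $\mathcal A$-equivalent instance with Lipschitz gradients. For both FS and AFS, and for every $T$ including $T=\infty$,

$$D_{\mathrm{KL}}\big(P^T_{\mathbf f}\,\|\,P^T_{\mathbf g}\big)\le\frac{C\,\Lambda(T)}{\sigma^2\lambda}\sum_{i\notin\mathcal A}\|f_i-g_i\|_1^2.$$

In particular, $P^\infty_{\mathbf f}$ is absolutely continuous with respect to $P^\infty_{\mathbf g}$. By Pinsker's inequality, their total variation distance is $O(1/\sigma)$. For $|\mathcal A|\le t$, this gives statistical versions of both privacy claims of [1].

- **(P1)** If the minimum degree is at least $t+1$, any one honest objective can be replaced by any function with Lipschitz gradient. An honest neighbor absorbs the difference.
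- **(P2)** If the vertex connectivity is at least $t+1$, the objectives of any proper subset of the honest agents can be replaced simultaneously. One remaining honest agent absorbs the difference.

**Convergence-Privacy Trade-off:** Let $\hat x_T^j$ be agent $j$'s estimate at the end of the last stage of AFS completed within $T$ rounds. If no stage is complete, use its initial estimate.

**Theorem 3.** Under Assumptions 1–3, in every execution of AFS and for all $T\ge2$,

$$f(\hat x_T^j)-f^*\le CZ\,\frac{\log^2T\,\log^2(\sigma T)}{T^2}.$$

This is the accelerated rate of centralized smooth optimization, up to logarithms. Making equivalent instances $\varepsilon$-indistinguishable costs a factor $O(\log(1/\varepsilon))$ in rounds. For comparison, [1, Theorem 3] gives $O((1+\Delta^2)\log T/\sqrt T)$ for its state sharing algorithms with noise bound $\Delta$.

The last theorem shows that two features of our approach are forced.

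**Theorem 4.** Let agents $1$ and $2$ be honest neighbors. Let the noise functions have any joint law that does not depend on the objectives. Suppose that one of the following holds.

(a) We have $\mathcal X=[0,1]$, FS uses steps $\alpha/k$ for some $\alpha>0$, and almost surely $\max_j\|p_j\|_{\gamma'}<\infty$ for some fixed $\gamma'\in(1/2,1]$.

(b) We have $D\ge2$, the noise functions are $C^1$, and the view also contains $\hat f_1$.

Then the total variation distance between views has supremum $1$ over $\mathcal A$-equivalent pairs satisfying Assumptions 1–2. This holds even if every local objective is convex.

Part (a) includes the noise with Lipschitz gradients assumed in [1]. The proof is in Appendix D.

## V. Performance Analysis

Every statement in this section is deterministic. A bar denotes the mean over the agents. For $a_k>0$, define

$$\operatorname{prox}_k(y)=\arg\min_{x\in\mathcal X}\Big\{F(x)+\frac{\|x-y\|^2}{2a_k}\Big\}.$$

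This map is nonexpansive. The optimality condition for $y^+=\operatorname{prox}_k(y)$ gives $\|y^+-y\|\le a_k\sup\|\nabla F\|$ and

$$\|y^+-z\|^2\le\|y-z\|^2-2a_k\big(F(y^+)-F(z)\big)\qquad(z\in\mathcal X).\tag{3}$$

**Lemma 2.** For any $a_k>0$ and any sequence $y_k\in\mathcal X$,

$$\sum_k\|\operatorname{prox}_k(y_k)-y_k\|\le\Lambda_D\Big(1+\sum_k\|y_{k+1}-\operatorname{prox}_k(y_k)\|\Big).$$

The proof is in Appendix B. The next lemma holds for every exponent $\gamma\in(0,1]$.

**Lemma 3.** Run the iteration of Algorithm 2 with $\alpha_k=\alpha/k$. Suppose that $Z\ge1$ and $\alpha\|\hat f_j\|_\gamma\le Z$ for all $j$. Then

$$\|x_k^j-\bar x_k\|+\|v_k^j-\bar x_k\|+\|\bar x_{k+1}-\bar x_k\|\le CZ/k,\tag{4}$$

and, for every $y\in\mathcal X$,

$$\|\bar x_{k+1}-y\|^2\le\|\bar x_k-y\|^2-2\alpha_k\big(F(\bar x_k)-F(y)\big)+CZ^2k^{-1-\gamma}.\tag{5}$$

All estimates converge to a common minimizer.

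*Proof.* We have $\|x_{k+1}^j-v_k^j\|\le Z/k$ and $\bar v_k=\bar x_k$, so $\|\bar x_{k+1}-\bar x_k\|\le Z/k$. Unrolling the recursion and using Assumption 3 gives

$$\|x_{k+1}^j-\bar x_{k+1}\|\le n\theta\beta^k+n\theta\sum_{l<k}\beta^{k-l}\frac Zl+\frac{2Z}k\le\frac{CZ}{k+1}.$$

Each $v_k^j$ is a convex combination of the $x_k^i$, so (4) follows.

Nonexpansiveness of the projection gives

$$\|x_{k+1}^j-y\|^2\le\|v_k^j-y\|^2-2\alpha_k\langle\nabla\hat f_j(v_k^j),v_k^j-y\rangle+Z^2/k^2.$$

Average over $j$. The left side is at least $\|\bar x_{k+1}-y\|^2$. The first term on the right is at most $\|\bar x_k-y\|^2+CZ^2/k^2$, by (4) and the variance identity. Replacing $v_k^j$ by $\bar x_k$ in the second term costs at most $CZ^2k^{-1-\gamma}$. Since $\sum_j\hat f_j=nF$ and $F$ is convex, (5) follows.

Take $y$ to be any minimizer. The errors in (5) are summable, so $\|\bar x_k-y\|$ converges and $\sum_k\alpha_k(F(\bar x_k)-F(y))<\infty$. Because $\sum_k\alpha_k=\infty$, a subsequence of $\bar x_k$ converges to a minimizer. Taking that minimizer as $y$ shows that the whole sequence converges. By (4), so does each $x_k^j$. ∎

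For AFS, let $c_m$ be the mean of the $x^j$ at the start of stage $m$. Put $u_m=\operatorname{prox}_m(c_m)$ with $a_m=1/\mu_m$. Let $d_m=\|u_m-c_m\|$ and $d_0=1$.

**Lemma 4.** The following hold in stage $m$ of AFS.

(a) We have $\|c_{m+1}-u_m\|\le CZ16^{-m}$. After each repetition, $\|x^j-\bar x\|\le CZ16^{-m}$.

(b) Some polygonal path from $c_m$ to $c_{m+1}$ passes through the successive means $\bar x$ and all points $y^j$ of the stage, and has length at most $C(d_{m-1}+d_m)+CZ2^{-m}$.

The proof is in Appendix C.

**Proof of Theorems 1 and 3:** For FS, apply Lemma 3 with $\alpha=1/\sigma$ and (2).

For AFS, Lemmas 2 and 4(a) give

$$\sum_md_m\le CZ\Lambda_D.\tag{6}$$

By Lemma 4(b), the means $\bar x$ travel a finite distance and therefore converge. By Lemma 4(a), every $x^j$ has the same limit.

The definition of $u_m$ gives $F(u_m)-\min F\le\mu_m/2\le N4^{-m}$. Thus $f(x^j)-f^*\le CZ4^{-m}$ at the end of stage $m$, and the limit is a minimizer. The same bound holds trivially for $m=0$.

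If exactly $m$ stages are complete after $T$ rounds, then $m\le\log_2T$ and

$$T\le C(m+1)2^m(m+1+\log\sigma).$$

Hence $2^{-m}\le C\log T\log(\sigma T)/T$, which proves Theorem 3. ∎

The following lemma connects this analysis to privacy. Let $Q_T$ be the set of points at which any agent evaluates a gradient in the first $T$ rounds.

**Lemma 5.** For FS and AFS, for every $T\le\infty$ and $0<\rho\le1$, the set $Q_T$ can be covered by

$$CZ^2\Lambda(T)\,\rho^{-1}\log(2/\rho)$$

balls of radius $\rho$.

*Proof.* A path of length $L$ is covered by $1+L/\rho$ such balls.

For AFS, at most $\log_2(2T)$ stages begin within $T$ rounds, and $d_m\le1$. Together with (6) and Lemma 4(b), this puts $Q_T$ on a path of length at most $CZ\Lambda(T)$.

For FS, (4) puts $Q_K$ on $n$ paths of length at most $CZ\log(2K)$. Taking $K=T$ proves the bound with $\log_2(2T)$ in place of $\Lambda(T)$. It remains to prove it with $\Lambda_D$ for $T=\infty$.

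Start an exact proximal sequence at $y_K=\bar x_K$, with $y_{k+1}=\operatorname{prox}_k(y_k)$ and $a_k=\alpha_k$. Its steps have length at most $Z/k$. By (3), it therefore also satisfies (5). Apply (5) to $\bar x_k$ with $y=y_k$, and to $y_k$ with $y=\bar x_k$. The function values cancel when the two inequalities are added. The identity

$$\|a'-b'\|^2=\|a'-b\|^2+\|a-b'\|^2-\|a-b\|^2-2\langle a'-a,b'-b\rangle$$

then gives

$$\|\bar x_{k+1}-y_{k+1}\|^2\le\|\bar x_k-y_k\|^2+CZ^2k^{-1-\gamma}.$$

Summing and using (4), we obtain $\|v_k^j-y_k\|\le CZK^{-\gamma/2}$ for all $k\ge K$.

Choose $K=\lceil(2CZ/\rho)^{2/\gamma}\rceil$. All queries from round $K$ onward then lie within $\rho/2$ of the path $(y_k)$. By Lemma 2, this path has length at most $\Lambda_D$, so $1+2\Lambda_D/\rho$ balls cover them. The earlier queries need at most $CZ\rho^{-1}\log(2Z/\rho)$ balls. ∎

## VI. Privacy with Function Sharing

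**Proof of Theorem 2:** Let $\mathcal H$ be the set of honest agents and $\mathcal L$ the Laplacian of $\mathcal G-\mathcal A$. Condition on all noise functions sent or received by $\mathcal A$. Their law is the same in both instances.

*One atom.* For $\psi\in\Psi_\ell$, define $Y_\psi\in\mathbb R^{\mathcal H}$ by

$$Y_\psi[j]=a_\psi(f_j)+\sigma2^{-\nu\ell}\sum_{i\in\mathcal N_j\cap\mathcal H}\big(\xi_\psi^{i,j}-\xi_\psi^{j,i}\big),$$

with $g_j$ in place of $f_j$ in the second instance. These vectors are independent Gaussians with covariance $2\sigma^24^{-\nu\ell}\mathcal L$.

The two means differ by $(a_\psi(f_j-g_j))_j$. Since $a_\psi$ is linear, this vector sums to zero on each component, and so lies in the range of $\mathcal L$. As in [2], the Gaussian formula bounds the relative entropy $\kappa_\psi$ between the two laws of $Y_\psi$:

$$\kappa_\psi\le\frac{4^{\nu\ell}}{4\sigma^2\lambda}\sum_{j\in\mathcal H}a_\psi(f_j-g_j)^2\le\frac{C\,4^{-(1-\nu)\ell}}{\sigma^2\lambda}\sum_{j\in\mathcal H}\|f_j-g_j\|_1^2.\tag{7}$$

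*Only visited atoms count.* By Lemma 1(c), for honest $j$ the gradient $\nabla\hat f_j(w)$ equals $\sum_\psi Y_\psi[j]\nabla\psi(w)$ plus a term known to the adversary. It involves only atoms whose support contains $w$.

List the query points in time order as $w_1,w_2,\dots$, breaking ties by agent. At step $r$, reveal $Y_\psi$ for every atom not yet revealed whose support contains $w_r$. The earlier steps determine all earlier gradients. They therefore determine $w_r$ and the set of atoms revealed at step $r$, by the same rule in both instances.

By induction and Fubini's theorem, given the earlier steps, the unrevealed vectors remain independent with their original laws. The conditional relative entropy of step $r$ is thus the sum of $\kappa_\psi$ over the atoms it reveals.

The view is a function of the revealed data and the data on which we conditioned. Apply the chain rule, let $r\to\infty$ if $T=\infty$, and average over the conditioning. Relative entropy is continuous along increasing $\sigma$-fields, so data processing gives

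$$D_{\mathrm{KL}}(P^T_{\mathbf f}\|P^T_{\mathbf g})\le\mathbb E_{\mathbf f}\sum_{\psi:\ \operatorname{supp}\psi\,\cap\,Q_T\ne\emptyset}\kappa_\psi.\tag{8}$$

*Summing over scales.* By Lemmas 1(b) and 5, at most $CZ^2\Lambda(T)(\ell+1)2^\ell$ atoms of level $\ell$ appear in (8). Using (2) and (7), the right side of (8) is at most

$$\frac{C\Lambda(T)}{\sigma^2\lambda}\sum_{j\in\mathcal H}\|f_j-g_j\|_1^2\ \sum_{\ell\ge0}(\ell+1)2^{-(1-2\nu)\ell}.$$

The last series converges because $\nu<1/2$. ∎

## VII. Conclusion

One round of function sharing protects all convex objectives with Lipschitz gradients over an infinite execution. It preserves exact convergence, and it allows acceleration at a logarithmic cost.

As in [1] and [2], the adversary is passive and the sum of the honest objectives is not protected. The required noise is polynomial in $D$ and $\log T$ on a finite horizon, but our horizon-free constant is $D^{O(D)}$. We have not determined whether that constant can be made polynomial, or whether the exponent $\gamma=1/2$ itself is attainable.

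## Appendix

### A. Proof of Lemma 1 (Atoms)

Put $w=1/(2D+2)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[w/2,1-w/2]$ and equals $1$ on $[w,1-w]$, with $\chi'=O(D)$ and $\chi''=O(D^2)$. Consider the functions

$$\prod_{d=1}^D\chi(x_d-a_d-2rw),\qquad a\in\mathbb Z^D,\quad r=0,\dots,D.$$

For each coordinate $x_d$, at most one $r$ puts $x_d-2rw$ at distance less than $w$ from $\mathbb Z$. Some $r$ therefore avoids this for all coordinates, and the functions sum to at least $1$. Dividing by their sum gives a partition of unity whose first two derivatives are bounded by $C$. Supports with the same $r$ are at least $w$ apart, so a set of diameter less than $w$ meets at most $D+1$ supports.

For $\ell\ge1$, shrink this partition by the factor $2^{-\ell}$. Keep the members $\varphi$ whose support meets $\mathcal X$, and choose $x_\varphi\in\mathcal X\cap\operatorname{supp}\varphi$. There are at most $(D+1)(2^\ell+2)^D$ of them. At level $0$, use only $\varphi\equiv1$, with $x_\varphi=0$.

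Let $\Psi_0$ consist of the coordinate functions. For $\ell\ge1$, take each pair $\varphi,\varphi'$ of levels $\ell,\ell-1$ with intersecting supports, and put in $\Psi_\ell$ the atoms

$$2^{-\ell}\varphi\varphi'\qquad\text{and}\qquad(x-x_\varphi)_d\,\varphi\varphi'\quad(d=1,\dots,D).$$

The product rule and the counts above give (a) and (b).

For (c), let $T_\varphi$ be the first-order Taylor polynomial of $h$ at $x_\varphi$. Put $h_\ell=\sum_\varphi\varphi T_\varphi$, summed over level $\ell$. On $\mathcal X$,

$$h_\ell-h_{\ell-1}=\sum_{\varphi,\varphi'}\varphi\varphi'\,(T_\varphi-T_{\varphi'}).$$

Here $\|x_\varphi-x_{\varphi'}\|\le C2^{-\ell}$. The affine function $T_\varphi-T_{\varphi'}$ therefore has gradient of norm at most $C2^{-\ell}\|h\|_1$, and absolute value at most $C4^{-\ell}\|h\|_1$ at $x_\varphi$. Expanding it about $x_\varphi$ defines coefficients that are linear in $h$ and satisfy the required bound. At level $0$, use the entries of $\nabla h(0)$. Finally,

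$$\nabla h_\ell-\nabla h=\sum_\varphi\big[(T_\varphi-h)\nabla\varphi+\varphi\,(\nabla T_\varphi-\nabla h)\big]$$

has norm at most $C2^{-\ell}\|h\|_1$ on $\mathcal X$. The series thus converges to $\nabla h$. ∎

### B. Proof of Lemma 2 (Length Lemma)

Let $w_0=y$, $w_1=\operatorname{prox}_k(w_0)$, $w_2=\operatorname{prox}_{k+1}(w_1)$, and so on. Define

$$V_k(y)=\int\sup_{l\ge0}\langle e,w_l\rangle\,de,$$

where $de$ is the uniform probability measure on the unit sphere. Since $\int\langle e,y\rangle\,de=0$, we have $0\le V_k\le1$. Since the proximal maps are nonexpansive, $V_k$ is $1$-Lipschitz. We claim that

$$V_k(w_0)-V_{k+1}(w_1)\ge\|w_0-w_1\|/\Lambda_D.\tag{9}$$

Assume $s=\|w_0-w_1\|>0$. By (3), the values $F(w_l)$ are nonincreasing. By (3) again, $\|w_i-w_l\|$ is nonincreasing in $i$ for $i\le l$. For $1\le i\le l$, this implies

$$\|w_0-w_l\|\ge s/2,\qquad\langle w_0-w_i,w_0-w_l\rangle\ge0.$$

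The unit vectors $e_l=(w_0-w_l)/\|w_0-w_l\|$ thus have pairwise nonnegative inner products. By Carathéodory's theorem, every point of their closed convex hull has norm at least $b=(D+1)^{-1/2}$. The direction $e^*$ of the point of least norm therefore satisfies $\langle e^*,e_l\rangle\ge b$ for all $l\ge1$.

Every unit vector $e$ within $b/2$ of $e^*$ has $\langle e,w_0-w_l\rangle\ge bs/4$ for all $l\ge1$. This cap has measure at least $(1+4/b)^{-D}$, because the sphere has a $(b/2)$-net of at most $(1+4/b)^D$ points. Outside the cap, removing $w_0$ cannot increase the supremum. This proves (9).

Now apply (9) at $y_k$ and use the Lipschitz property:

$$\|\operatorname{prox}_k(y_k)-y_k\|/\Lambda_D\le V_k(y_k)-V_{k+1}(y_{k+1})+\|y_{k+1}-\operatorname{prox}_k(y_k)\|.$$

Summing over $k$ completes the proof. ∎

### C. Proof of Lemma 4 (Stage Lemma)

Write $q,\mu,c,u$ for $q_m,\mu_m,c_m,u_m$, and set

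$$\Phi(x)=F(x)+\tfrac\mu2\|x-c\|^2,\qquad E(x,z)=\Phi(x)-\Phi(u)+\tfrac\mu2\|z-u\|^2.$$

*An exact step.* Let $y=(1-q)x+qz$. Obtain $z^+,x^+$ from lines 4–5, using the center $c$ and the gradient $\nabla F(y)$. Since $\mu+Nq=\mu/q$, the point $z^+$ minimizes over $\mathcal X$ the $(\mu/q)$-strongly convex function

$$R(w)=F(y)+\langle\nabla F(y),w-y\rangle+\tfrac\mu2\|w-c\|^2+\tfrac{Nq}2\|w-z\|^2.$$

As $x^+-y=q(z^+-z)$, smoothness and convexity give $\Phi(x^+)\le(1-q)\Phi(x)+qR(z^+)$. Also,

$$R(z^+)\le\Phi(u)+\tfrac{Nq}2\|u-z\|^2-\tfrac\mu{2q}\|u-z^+\|^2.$$

Using $Nq^2=(1-q)\mu$, we get $E(x^+,z^+)\le(1-q)E(x,z)$.

*The distributed step.* The mean of the $c^j$ remains $c$. After line 1, all copies are within $\epsilon_m$ of their means. After line 3, (2) gives

$$\|G^j-\nabla F(\bar y)\|\le\sigma Z(\epsilon_m^\gamma+\epsilon_m)\le2Z2^{-12m}.$$

Since $q/\mu\le2^m$, each new $x^j$ and $z^j$ is within $3Z2^{-11m}$ of the result of an exact step from the means. This proves the second claim in (a).

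Let $E_s=E(\bar x_s,\bar z_s)$ after $s$ repetitions. The function $E$ is $C$-Lipschitz on $\mathcal X^2$, so $E_{s+1}\le(1-q)E_s+CZ2^{-11m}$. Therefore

$$E_s\le(1-q)^sE_0+CZ2^{-10m},\qquad E_0=F(c)-F(u)\le N.$$

Put $r_s=\sqrt{2E_s/\mu}$, which bounds both $\|\bar x_s-u\|$ and $\|\bar z_s-u\|$. Since $\mu\ge4^{-m}$,

$$r_s\le(1-q)^{s/2}r_0+CZ16^{-m}.\tag{10}$$

At $s=10m2^m$, we have $(1-q)^s\le2^{-10m}$, and hence $r_s\le CZ16^{-m}$. This proves (a).

*Length.* We have

$$\|\bar y_s-\bar x_s\|\le2qr_s,\qquad\|\bar x_{s+1}-\bar y_s\|=q\|\bar z_{s+1}-\bar z_s\|\le q(r_s+r_{s+1}).$$

By (10), the path $\bar x_0,\bar y_0,\bar x_1,\bar y_1,\dots$ has length at most $8r_0+CZm16^{-m}$. Detours to all the points $y^j$ add at most $20nm2^m\epsilon_m\le C2^{-m}$.

It remains to bound $r_0$. For $m=1$, we have $r_0\le2$. For $m\ge2$, put $\delta=\|c_m-u_{m-1}\|\le CZ16^{-m}$. The optimality condition for $u_{m-1}$ gives

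$$F(u_{m-1})-F(u_m)\le\mu_{m-1}d_{m-1}\|u_{m-1}-u_m\|\le\mu_{m-1}d_{m-1}(d_m+\delta).$$

Add $F(c_m)-F(u_{m-1})\le N\delta$, and use $\mu_{m-1}\le6\mu_m$. This yields $r_0^2\le12d_{m-1}d_m+CZ4^{-m}$, which proves (b). ∎

### D. Proof of Theorem 4

In both parts, $\mathbf g$ is obtained from $\mathbf f$ by adding a function $h$ to $f_1$ and subtracting it from $f_2$.

**(a)** Fix $0<\varepsilon<1/8$. Choose $H$ so that the event $\Omega=\{\max_j\|p_j\|_{\gamma'}\le H\}$ has probability at least $1-\varepsilon$. On $\Omega$, Lemma 3 applies with exponent $\gamma'$ and $Z=1+\alpha(H+1)$ whenever the objectives satisfy $\|\cdot\|_1\le1$. Choose $K_0$ so that the errors in (5), summed over $k\ge K_0$, are at most $\varepsilon^2/2$.

Let $w$ be the value of $\bar x_{K_0}$ when all objectives are zero. It depends only on the noise. By averaging, some $c\in[1/4,3/4]$ satisfies $\Pr(|w-c|\le4\varepsilon)\le16\varepsilon$.

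*The instances.* Let $J\to\infty$, and put

$$\rho=\varepsilon/J,\qquad K=J^4,\qquad\mu=1/\log^2J,\qquad f_i(x)=\tfrac\mu2(x-c)^2.$$

Divide each of the two *sides* $[c-\varepsilon,c]$ and $[c,c+\varepsilon]$ into $J$ intervals $I$ of length $\rho$. Given signs $b_I$, let $h'$ be the symmetric tent of height $b_I\mu\rho/2$ on each $I$, and zero elsewhere. Then $h'$ is $\mu$-Lipschitz. All objectives in both instances are therefore convex, with $\|\cdot\|_1\le4\mu\le1$ for large $J$.

*The trajectory sweeps a side.* Work on $\Omega\cap\{|w-c|>4\varepsilon\}$, in either instance and with any signs. The largest distance $\delta_k$ between corresponding estimates in this run and the run with zero objectives satisfies

$$\delta_1=0,\qquad\delta_{k+1}\le\delta_k+\alpha(H\delta_k^{\gamma'}+4\mu).$$

Hence $|\bar x_{K_0}-w|\le\varepsilon$ for large $J$. Summing (5) with $y=\bar x_{K_0}$ gives, for large $J$,

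$$|\bar x_K-\bar x_{K_0}|^2\le\varepsilon^2/2+\alpha\mu(1+\log K)\le\varepsilon^2.$$

By (4), it follows that $|v_K^1-c|>\varepsilon$.

Afterward, $v_k^1$ converges to $c$ in steps of length at most $CZ/K$. These points are therefore $CZ/K$-dense in at least one side, and the adversary can see which. At the points near that side, the projection is inactive. The adversary reads agent $1$'s obfuscated derivative there as $(v_k^1-x_{k+1}^1)/\alpha_k$. It thus knows this derivative on the whole side to within $O(K^{-\gamma'})=o(\mu\rho)$.

*The test.* Let $\Delta_I\phi$ be the value of $\phi$ at the midpoint of $I$ minus the mean of its endpoint values. For a side, put $S(\phi)=J^{-1}\sum_Ib_I\Delta_I\phi$. Applied to the obfuscated derivative, $S$ equals $S(p_1')$ under $\mathbf f$ and $S(p_1')+\mu\rho/2$ under $\mathbf g$.

For independent uniform signs and any noise in $\Omega$,

$$\mathbb E_b\,S(p_1')^2\le H^2\rho^{2\gamma'}/J=o(\mu^2\rho^2),$$

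because $\gamma'>1/2$. Some fixed choice of signs therefore gives $|S(p_1')|\le\mu\rho/8$ on both sides, except on a subset of $\Omega$ of probability $o(1)$. Comparing the estimated statistic with $\mu\rho/4$ has error probability at most $17\varepsilon+o(1)$ under either instance. Since $\varepsilon$ is arbitrary, (a) follows.

**(b)** Take $f_i=\|x\|^2/8$. Divide a fixed cube in $\mathcal X$ into $J^D$ cubes $I$, with centers $x_I$ and side $\rho=\Theta(1/J)$. Choose a smooth $\zeta$ supported in $(-1/2,1/2)^D$ with $\partial_1\zeta(0)=1$, and set

$$h(x)=\eta\rho^2\sum_Ib_I\,\zeta\big((x-x_I)/\rho\big).$$

For a small fixed $\eta>0$, we have $\|h\|_1\le1/4$. All objectives are then convex and satisfy Assumption 2.

Let $\Delta_I\phi$ be the value of $\partial_1\phi$ at $x_I$ minus its value at a corner of $I$, and put $S(\phi)=J^{-D}\sum_Ib_I\Delta_I\phi$. The adversary subtracts $\|x\|^2/8$ from agent $1$'s obfuscated function and applies $S$. It obtains $S(p_1)$ under $\mathbf f$ and $S(p_1)+\eta\rho$ under $\mathbf g$.

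Let $\omega$ be the modulus of continuity of $\nabla p_1$. Over uniform signs, the root mean square of $S(p_1)$ is at most $J^{-D/2}\omega(\sqrt D\rho)$. This is $o(\rho)$ because $D\ge2$. By Chebyshev's inequality and bounded convergence, $\Pr(|S(p_1)|\ge\eta\rho/2)\to0$ over the noise and the signs. Fixing the best signs for each $J$ gives tests whose error tends to zero. ∎
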